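# Smoothed Sample Complexity of Stable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smoothed sample complexity of policy learning in tabular Markov decision processes with a generative model. In the worst case, an $\epsilon$-optimal policy requires $\widetilde\Theta(H(1-\gamma)^{-2}\epsilon^{-2})$ samples per state-action pair, where $\gamma$ is the discount factor and $H$ is the span of the optimal value function. We show that this rate is caused by exceptional rewards. Let the transition kernel be arbitrary, and perturb the rewards once by noise of small scale $\sigma$. The plug-in policy then has expected loss at most $\epsilon$, from any given initial distribution, after
$$O\big(H\sigma^{-1}(1-\gamma)^{-1}\epsilon^{-1}\big)$$
samples per pair. No gap, margin or mixing assumption is needed, and the bound is optimal up to a universal constant. It turns the classical rate $(1-\gamma)^{-3}\epsilon^{-2}$ into $\sigma^{-1}(1-\gamma)^{-2}\epsilon^{-1}$, and the average-reward rate $H\epsilon^{-2}$ into $H\sigma^{-1}\epsilon^{-1}$. If all policies mix within time $t_{\rm mix}$, near-optimality from all initial states at once costs an additional $\widetilde\Theta(t_{\rm mix}^3\epsilon^{-2})$ samples, so the leading term in $\epsilon$ is free of the horizon. The lower bounds for Q-function estimation survive the perturbation unchanged.

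## 1 Introduction

Reinforcement learning (RL) is used to control queues, inventories, robots and other systems whose dynamics can be simulated but are not known in closed form. The basic statistical question is how many simulated transitions are needed to find a good policy. For a finite discounted Markov decision process (MDP), the worst-case answer is $\widetilde\Theta((1-\gamma)^{-3}\epsilon^{-2})$ samples per state-action pair [2, 3, 13, 18].

Wang, Blanchet and Glynn [20] ask how much of this horizon dependence remains when the system is stable. They replace one factor of $(1-\gamma)^{-1}$ by the span $H$ of the optimal value. They also show that, under uniform mixing, the optimal Q-function can be estimated up to a constant with a horizon-free leading term $t_{\rm mix}^3\epsilon^{-2}$. Such an estimate determines a greedy policy, so they ask whether policy learning becomes faster too. They prove that, in the minimax sense, it does not.

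Their hard instance has two actions with identical rewards, whose values differ only at the scale of the statistical error. Rewards in applications are prices and costs that have not been tuned to the unknown dynamics. It is therefore natural to ask whether the hardness survives a small random change of the rewards. The rarity of exact ties does not settle this. A large MDP can have many nearly tied actions after perturbation, and errors at different states interact through the Bellman equation.

We answer the question in the framework of smoothed analysis [19]. An adversary fixes the transition kernel and a reward vector. Each reward is then perturbed once, by noise of scale $\sigma$. The learner sees the perturbed rewards and $n$ transitions from every state-action pair. Its policy is compared with the exact optimum of the perturbed MDP.

**Main results and implications.** Table 1 lists the rates.

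1. *Policy learning is quadratically faster.* For every kernel, the plug-in policy has expected loss $O(H/(\sigma(1-\gamma)n))$ from any given initial distribution (Theorem 1). Here $H$ is one plus the expected span of the perturbed optimal value. When $\sigma$ is at most an inverse logarithm, the bound has no logarithmic factors and does not depend on the numbers of states and actions. Letting the learner add the noise itself recovers the worst-case rate.

2. *Span estimation governs sup-norm policy learning.* Under uniform mixing, the only $\epsilon^{-2}$ term in the cost of learning a policy that is good from every state is $t_{\rm mix}^3\epsilon^{-2}$ (Theorem 2). The question of [20] thus has a positive answer for smoothed instances.

3. *The rates are sharp, and estimation does not improve.* Theorem 3 matches both upper bounds. It also shows that Q-function estimation keeps its worst-case cost.

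| Learning objective | Worst case | Smoothed |
|---|---|---|
| Policy loss, no stability | $\widetilde\Theta\big(\frac{1}{(1-\gamma)^3\epsilon^2}\big)$ | $\Theta\big(\frac{1}{\sigma(1-\gamma)^2\epsilon}\big)$ |
| Policy loss, span $H$ | $\widetilde\Theta\big(\frac{H}{(1-\gamma)^2\epsilon^2}\big)$ | $\Theta\big(\frac{H}{\sigma(1-\gamma)\epsilon}\big)$ |
| Average-reward loss, bias span $H$ | $\widetilde\Theta\big(\frac{H}{\epsilon^2}\big)$ | $\Theta\big(\frac{H}{\sigma\epsilon}\big)$ |
| Sup-norm policy loss, uniform mixing | $\widetilde\Theta\big(\frac{t_{\rm mix}}{(1-\gamma)^2\epsilon^2}\big)$ | $\widetilde\Theta\big(\frac{t_{\rm mix}}{\sigma(1-\gamma)\epsilon}+\frac{t_{\rm mix}^3}{\epsilon^2}\big)$ |
| Q estimation, sup norm | $\widetilde\Theta\big(\frac{H}{(1-\gamma)^2\epsilon^2}\big)$ | same lower bound |
| Q estimation, span seminorm | $\widetilde\Theta\big(\frac{t_{\rm mix}^3}{\epsilon^2}\big)$ | same lower bound |

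*Table 1. Samples per state-action pair. The last column concerns expected loss under Laplace noise, with $\sigma$ small enough that $R=O(1)$ in (2.4). It assumes $\epsilon\lesssim\sigma/(1-\gamma)$, or $\epsilon\lesssim\sigma$ for average reward.*

### 1.1 Literature Review

**Minimax and stability-dependent theory.** The plug-in method is minimax optimal for discounted MDPs [2, 3, 13]. Mixing-based and span-based rates for discounted and average-reward problems were developed in [9, 20, 21, 23, 24]. Zurek and Chen recently determined the worst-case complexities up to constants [25]. They also gave a model-free method for uniformly mixing average-reward MDPs that is optimal at small $\epsilon$ [26]. All of these optimal rates are quadratic in $1/\epsilon$. Li, Wei, Chi and Chen [13] add a tiny reward perturbation to break ties in their analysis, and obtain the minimax rate.

**Fast rates.** Policy loss can decay faster than estimation error under gap or margin conditions [6, 7], and under curvature or growth conditions [5, 16, 22]. Hu, Kallus and Uehara [7], for example, convert a Q-error into a loss of higher order. In our setting, a conversion of this kind with a union bound over near-ties turns a Q-error $e$ into a loss of order $|S||A|e^2/(\sigma(1-\gamma))$. With the optimal sup-norm error, this exceeds Theorem 1 by a factor $|S||A|(1-\gamma)^{-2}$.

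For the KL-regularized objective with horizon $T$ and temperature $\lambda$, Liu [14] proves the sharp rate $T^3/(\epsilon\max\{\epsilon,\lambda\})$ per pair. Our objective is unregularized, and our rate without stability is quadratic in the horizon. For bandits with a smooth prior, a $1/n$ rate of Bayesian simple regret is known [12]. Here the unknown kernel is adversarial, and only the observed rewards are random.

**Smoothing and decoupling.** Smoothed analysis has been applied to greedy contextual bandit algorithms [11] and to the running time of dynamic programming [15]. To our knowledge, the smoothed sample complexity of tabular RL has not been determined before.

Our proof draws on three earlier ideas. The first is the one-parameter absorbing MDP of Agarwal, Kakade and Yang [2], refined in [13, 25]. The second is the change of variables from noise to optimizer used in objective perturbation [4]. The third is that noise smooths a linear optimization problem [1, 10]. Earlier uses of the absorbing MDP cover or bracket its parameter. We integrate over that parameter, which gives an exact conditional law for the samples and captures the cancellation of first-order errors.

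## 2 Markov Decision Processes and Smoothed Rewards

Let $S$ and $A$ be finite, $X=S\times A$ and $d=|X|$. A kernel $Q$ assigns a distribution $Q_x$ on $S$ to each $x\in X$. We treat distributions as row vectors, so $Q_xv$ is the mean of $v\in\mathbb R^S$ under $Q_x$. The span of a vector is $\operatorname{sp}(v)=\max v-\min v$.

Let $\Pi$ be the set of policies $\pi:S\to A$. Write $Q_\pi(s,\cdot)=Q_{s,\pi(s)}$, and $y_\pi(s)=y(s,\pi(s))$ for $y\in\mathbb R^X$. For a reward $r\in\mathbb R^X$ and a discount $\beta\in[0,1)$, define
$$v^\pi(Q,r,\beta)=(I-\beta Q_\pi)^{-1}r_\pi,\qquad v^*(Q,r,\beta)=\max_{\pi\in\Pi}v^\pi(Q,r,\beta).$$
With $v(q)(s)=\max_aq(s,a)$, the optimal Q-function $q^*(Q,r,\beta)$ is the unique solution of
$$q=r+\beta Qv(q).\tag{2.1}$$
It satisfies $v(q^*)=v^*$, and its greedy policies are optimal [17]. For every $y\in\mathbb R^X$,
$$\min y\le(1-\beta)\big[v^*(Q,r+y,\beta)-v^*(Q,r,\beta)\big]\le\max y,\tag{2.2}$$
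and the same holds for each $v^\pi$. In particular, $\min r\le(1-\beta)v^*(Q,r,\beta)\le\max r$.

An *occupancy measure* of $(Q,\beta)$ is a probability distribution on $X$ of the form
$$\mu(s,a)=(1-\beta)\big[\nu(I-\beta Q_\pi)^{-1}\big](s)\,\mathbf 1\{a=\pi(s)\},\tag{2.3}$$
where $\nu$ is a distribution on $S$ and $\pi\in\Pi$. It satisfies $\mu r=(1-\beta)\nu v^\pi(Q,r,\beta)$.

The true kernel $P$ is fixed and unknown, and the true discount is $\gamma\in(0,1)$. The symbols $v^\pi,v^*,q^*$ without arguments refer to $(P,r,\gamma)$. The symbols $v^\pi_\beta,v^*_\beta$ refer to $(P,r,\beta)$. The learner observes $r$ and $n$ independent samples from each $P_x$. Their empirical distributions form the kernel $\widehat P$.

**Definition 1 (Smooth rewards).** Let $\sigma\in(0,1]$ and $R,N\ge1$. An integrable random reward $r$, independent of the transition samples, is $(\sigma,R,N)$-*smooth* if:

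(a) it has a positive density $f$ on $\mathbb R^X$ with $|\log f(y)-\log f(y')|\le\|y-y'\|_1/\sigma$;

(b) $\mathbb E[\operatorname{sp}(r)^2\mathbf 1\{\operatorname{sp}(r)>R\}]\le N^{-2}$.

Condition (b) replaces the usual bound on the range of the rewards. The coordinates of $r$ may be dependent. The main example is $r=r_0+\sigma\xi$, where $r_0\in[0,1]^X$ is arbitrary and the $\xi(x)$ are independent with the Laplace density $e^{-|z|}/2$. This reward is smooth with
$$R=1+8\sigma\log(6dN).\tag{2.4}$$
Thus $R\le9$ whenever $\sigma\le1/\log(6dN)$. Appendix A verifies (2.4) and extends our upper bounds to Gaussian noise.

**Definition 2 (Expected span).** Let $H=1+\mathbb E\operatorname{sp}(v^*)$ and $H_\beta=1+\mathbb E\operatorname{sp}(v^*_\beta)$.

Since $\mathbb E\operatorname{sp}(r)\le2R$, we always have $H\le3R/(1-\gamma)$. Under uniform mixing, $H\le5Rt_{\rm mix}$ (Appendix B).

Shortening the horizon at most doubles the span. For $\beta\le\gamma$, equation (2.1) gives $v^*=v^*(P,r+(\gamma-\beta)Pv^*,\beta)$. By (2.2), $\operatorname{sp}(v^*-v^*_\beta)\le\operatorname{sp}(v^*)$. Hence
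$$\operatorname{sp}(v^*_\beta)\le2\operatorname{sp}(v^*)\qquad\text{and}\qquad H_\beta\le2H.\tag{2.5}$$

## 3 The Plug-in Method for Smoothed MDPs

### 3.1 The Algorithm

We solve the empirical MDP, and shorten the planning horizon only when the sample is small. Planning with a reduced discount is a familiar device [8, 9]. Assume throughout that $n\ge160R/\sigma$.

**Algorithm 1 (Plug-in with a horizon cap).**

1. Set $\alpha=\max\{1-\gamma,\ 160R/(\sigma n)\}$ and $\beta=1-\alpha$.
2. Compute $\hat q=q^*(\widehat P,r,\beta)$ and $\hat v=v(\hat q)$.
3. Return the greedy policy $\hat\pi$ of $\hat q$, breaking ties in a fixed order.

The algorithm does not use $H$. When $n\ge160R/(\sigma(1-\gamma))$, we have $\beta=\gamma$, and it is the ordinary plug-in method with no parameters.

### 3.2 Policy Loss and Sample Complexities

Expectations are over both the rewards and the samples.

**Theorem 1 (Smoothed policy loss).** Let $P$ be any kernel, and let $r$ be $(\sigma,R,N)$-smooth with $N\ge\min\{n,13/(1-\gamma)\}$. For every distribution $\nu$ on $S$, Algorithm 1 satisfies
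$$\mathbb E\big[\nu(v^*-v^{\hat\pi})\big]\le\frac{240\,RH_\beta}{\sigma(1-\gamma)n}\le\frac{480\,RH}{\sigma(1-\gamma)n}.$$

Section 4 contains the proof. By Markov's inequality, the rewards on which the algorithm's expected loss exceeds $1/\delta$ times this bound have probability at most $\delta$. Hard rewards are therefore rare for every kernel and around every reward vector.

**Corollary 1.1 (Sample complexities).** Fix $\nu$ and $0<\epsilon\le(1-\gamma)^{-1}$.

(i) Under the hypotheses of Theorem 1, the expected loss is at most $\epsilon$ when $n\ge480RH/(\sigma(1-\gamma)\epsilon)$. If $\epsilon\le H$, the ordinary plug-in method achieves this.

(ii) Let $P$ be weakly communicating, let $r$ be $(\sigma,R,n)$-smooth, and let $w^*$ be the optimal bias. Write $g^\pi$ and $g^*$ for the long-run average rewards. With $\alpha=160R/(\sigma n)$,
$$\mathbb E\big[\nu(g^*-g^{\hat\pi})\big]\le\frac{480\,R\,(1+\mathbb E\operatorname{sp}(w^*))}{\sigma n}.$$

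(iii) Let $r_0\in[0,1]^X$ be deterministic, and put $H_0=1+\operatorname{sp}(v^*(P,r_0,\gamma))$. Run Algorithm 1 on the Laplace perturbation of $r_0$ with $\sigma=(1-\gamma)\epsilon/(10\log(ed))$. With $n=\widetilde O(H_0(1-\gamma)^{-2}\epsilon^{-2})$, its expected loss in the *unperturbed* MDP is at most $\epsilon$.

*Proof.* Part (i) is immediate from Theorem 1 and the definition of $\alpha$.

For (ii), the algorithm does not depend on $\gamma$ once $\gamma\ge\beta$. Multiply the first bound of Theorem 1 by $1-\gamma$, let $\gamma\uparrow1$, and apply Fatou's lemma. The average-reward optimality equation [17] gives $w^*=v^*(P,r-g^*+\alpha Pw^*,\beta)$ with $g^*$ constant. So (2.2) yields $\operatorname{sp}(v^*_\beta)\le2\operatorname{sp}(w^*)$.

For (iii), take $N=13/(1-\gamma)$. By (2.2), the losses under $r_0$ and $r$ differ by at most $\sigma\operatorname{sp}(\xi)/(1-\gamma)$. By (2.2) and (2.5), $H_\beta\le2H_0+\sigma\mathbb E\operatorname{sp}(\xi)/\alpha$. Moreover, $240R/(\sigma n\alpha)\le3/2$ and $\mathbb E\operatorname{sp}(\xi)\le2\log(ed)$. The expected loss under $r_0$ is therefore at most
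$$\frac1{1-\gamma}\Big[\frac{480RH_0}{\sigma n}+5\sigma\log(ed)\Big].$$
This is at most $\epsilon$ when $n\ge960RH_0/(\sigma(1-\gamma)\epsilon)$. ∎

## 4 Proof of Theorem 1

When $\beta=\gamma$, the loss splits as
$$v^*-v^{\hat\pi}=(v^*-\hat v)+(\hat v-v^{\hat\pi}).\tag{4.1}$$
Each term can fluctuate at scale $n^{-1/2}$. We show that each has mean of order $1/n$. The reason is that changing one sample at a pair $x$ has the same effect on $\hat q$ as changing $r(x)$ by at most $\operatorname{sp}(\hat v)/n$. A smooth reward hides a change this small, so the sampling error stays almost centered after conditioning on $\hat q$.

Write $\rho=\operatorname{sp}(r)$ and $\eta=R/(\sigma n)$. The hypotheses give
$$n\ge160,\qquad 1/n\le\eta\le\alpha/160,\qquad N^{-2}\le\alpha^2/160.$$
Call a vector *regular* if its span is at most $n\sigma/160$.

Let $h=\operatorname{sp}(v^*(Q,r,\beta))$ for any random kernel $Q$. Then $\alpha h\le\rho$ by (2.2). Hence $h>n\sigma/160$ forces $\rho>R$, and Definition 1(b) gives
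$$\mathbb E[h\rho]\le R\,\mathbb Eh+\frac1{\alpha N^2}\le R(1+\mathbb Eh),\qquad \mathbb E\big[h\mathbf 1\{h>n\sigma/160\}\big]\le\frac{160}{n\sigma\alpha^2N^2}\le\eta.\tag{4.2}$$

### 4.1 Decoupling by a Change of Variables

For $t\in[0,1]$, define
$$P^{(t)}=(1-t)P+t\widehat P,\qquad q_t=q^*(P^{(t)},r,\beta),\qquad v_t=v(q_t).$$
Thus $v_0=v^*_\beta$ and $v_1=\hat v$.

Fix $t$ and a pair $x$. Let $Y=(Y_1,\dots,Y_n)$ be the samples at $x$. Let $\mathcal F_{-x}$ be generated by the rewards and samples at all other pairs. For $u\in\mathbb R$, let $q^{[u]}$ be the fixed point of the monotone contraction $T_u$ given by
$$T_uq(x)=u,\qquad T_uq(x')=r(x')+\beta P^{(t)}_{x'}v(q)\quad(x'\ne x).$$
Put $v^{[u]}=v(q^{[u]})$. These vectors are $\mathcal F_{-x}$-measurable.

For $c\ge0$ we have $T_{u+c}q^{[u]}\ge q^{[u]}$ and $T_{u+c}(q^{[u]}+c)\le q^{[u]}+c$. Each coordinate of $v^{[u]}$ is therefore nondecreasing and $1$-Lipschitz in $u$. Let $f_x$ be the conditional density of $r(x)$ given the other rewards. For almost every $u$, define
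$$g_u=1-\beta\frac{d}{du}v^{[u]}\in[\alpha,1]^S,\qquad \phi_u(z)=f_x\big(u-\beta P_xv^{[u]}-t\beta z\big),\qquad Z_u=(\widehat P_x-P_x)v^{[u]}.$$
Neither $g_u$ nor $\phi_u$ depends on $Y$, and $\log\phi_u$ is $(1/\sigma)$-Lipschitz.

**Lemma 1 (Conditional law).** Let $U=q_t(x)$. Then $q_t=q^{[U]}$. Given $\mathcal F_{-x}$, the pair $(U,Y)$ has density
$$\phi_u(Z_u)\cdot P^{(t)}_xg_u\tag{4.3}$$
with respect to the product of Lebesgue measure and $P_x^{\otimes n}$.

*Proof.* Condition on $\mathcal F_{-x}$ and $Y$, and set $\Lambda(u)=u-\beta P^{(t)}_xv^{[u]}$. This function is Lipschitz, with derivative $P_x^{(t)}g_u\in[\alpha,1]$ almost everywhere. It is thus an increasing bi-Lipschitz bijection of $\mathbb R$.

The vector $q^{[u]}$ solves the full Bellman equation exactly when $\Lambda(u)=r(x)$. Hence $U=\Lambda^{-1}(r(x))$ and $q_t=q^{[U]}$. Under our conditioning $r(x)$ has density $f_x$. So $U$ has density $f_x(\Lambda(u))\Lambda'(u)$, which is (4.3). ∎

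The next lemma bounds the effect of each factor in (4.3) on the sample mean.

**Lemma 2 (Tilted sample means).** Let $\hat p$ be the empirical distribution of $n\ge2$ independent samples $Y_i$ from $p$. For $v\in\mathbb R^S$, put $h=\operatorname{sp}(v)$, $V=\operatorname{Var}_p(v)$ and $Z=(\hat p-p)v$. Suppose that $\phi>0$, that $\log\phi$ is $\ell$-Lipschitz, and that $\ell h\le n/5$. Then:

(i) $|\mathbb E[Z\phi(Z)]|\le(3\ell V/n)\,\mathbb E\phi(Z)$.

(ii) $|\mathbb E[Z\phi(Z)\,\hat pg]|\le\big((3\ell V+h)/n\big)\,\mathbb E[\phi(Z)\,\hat pg]$ for every $g\in[0,\infty)^S$.

(iii) $V\,\mathbb E\phi(Z)\le3\,\mathbb E[\operatorname{Var}_{\hat p}(v)\phi(Z)]$.

*Proof.* Let $D_i=v(Y_i)-pv$, and let $\mathbb E_i$ integrate over $Y_i$ alone. With the other samples fixed, $\phi(Z)=\psi(D_i)$, where $\log\psi$ is $(\ell/n)$-Lipschitz. Since $D_i$ is centered and $\ell|D_i|/n\le1$,
$$|\mathbb E_i[D_i\psi(D_i)]|=|\mathbb E_i[D_i(\psi(D_i)-\psi(0))]|\le(e-1)\psi(0)\,\ell V/n.$$
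Also $\mathbb E_i\psi(D_i)\ge e^{-1/5}\psi(0)$. Therefore
$$|\mathbb E_i[D_i\phi(Z)]|\le(3\ell V/n)\,\mathbb E_i\phi(Z).\tag{4.4}$$
Taking expectations and averaging over $i$ proves (i).

For (ii), expand $Z\,\hat pg=n^{-2}\sum_{i,j}D_ig(Y_j)$. Apply (4.4) to the terms with $i\ne j$, and use $|D_i|\le h$ for the terms with $i=j$.

For (iii), write $\operatorname{Var}_{\hat p}(v)=(2n^2)^{-1}\sum_{i\ne j}(D_i-D_j)^2$. Changing two samples changes $\phi(Z)$ by a factor of at most $e^{2/5}<3/2$. Conditioning on the other samples gives $\mathbb E[(D_i-D_j)^2\phi(Z)]\ge\frac43V\,\mathbb E\phi(Z)$. Sum over $i\neq j$ and use $(n-1)/n\ge1/2$. ∎

### 4.2 Total Variance Bound

We need a span version of the total variance bound, in the spirit of [3, 20, 23]. The following form holds for all policies and uses only a one-sided Bellman inequality.

**Lemma 3.** Let $Q$ be a kernel, $v\in\mathbb R^S$, $h=\operatorname{sp}(v)$ and $V(x)=\operatorname{Var}_{Q_x}(v)$. Suppose that $Q_{s,a}v-v(s)\le b(s,a)$ for all pairs, where $b\ge0$. With $W=\max v-v$,
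$$V(s,a)\le Q_{s,a}[W^2]-W(s)^2+2h\,b(s,a).\tag{4.5}$$
Every occupancy measure $\mu$ of $(Q,\beta)$ satisfies $\mu V\le\alpha h^2+2h\,\mu b$.

*Proof.* We have $0\le W\le h$ and $V(s,a)=Q_{s,a}[W^2]-(Q_{s,a}W)^2$. By convexity of the square,
$$(Q_{s,a}W)^2\ge W(s)^2+2W(s)\big(Q_{s,a}W-W(s)\big)\ge W(s)^2-2h\,b(s,a).$$
This proves (4.5). By (2.3), $\sum_{s,a}\mu(s,a)\big(w(s)-\beta Q_{s,a}w\big)=\alpha\,\nu w$ for every $w\in\mathbb R^S$. Taking $w=W^2$ gives
$$\sum_{s,a}\mu(s,a)\big(Q_{s,a}w-w(s)\big)=\alpha(\mu Qw-\nu w)\le\alpha h^2.$$
Averaging (4.5) under $\mu$ completes the proof. ∎

### 4.3 Bias of the Empirical Optimal Value

**Proposition 4.1.** Let $\Phi(v)$ be one of $\nu v$, $\max v$ and $\min v$. Then
$$\alpha\,\big|\mathbb E\Phi(\hat v)-\mathbb E\Phi(v^*_\beta)\big|\le56\,\eta H_\beta.$$
Moreover, $1+\mathbb E\operatorname{sp}(\hat v)\le2H_\beta$.

*Proof.* Put $m(t)=\mathbb E\Phi(v_t)$ and $h_t=\operatorname{sp}(v_t)$. We bound the derivative of $m$.

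*Step 1: differentiation.* Fix $t$ and the samples, and let $F(y)=\alpha\Phi(v^*(P^{(t)},y,\beta))$. This function is built by maxima and minima from finitely many linear maps $y\mapsto\mu y$, where each $\mu$ is an occupancy measure of $(P^{(t)},\beta)$. Outside finitely many hyperplanes, it agrees locally with one of these maps. Since $r$ has a density, $\mu_t=\nabla F(r)$ almost surely exists and is such an occupancy measure.

By (2.1), for every $t'\in[0,1]$,
$$v_{t'}=v^*\big(P^{(t)},\ r+(t'-t)\beta(\widehat P-P)v_{t'},\ \beta\big).$$
In particular, (2.2) gives $\|v_{t'}-v_t\|_\infty\le|t'-t|\rho/\alpha^2$. By dominated convergence, $m$ is differentiable at every $t$, and
$$\alpha m'(t)=\beta\sum_x\mathbb E\big[\mu_t(x)\,(\widehat P_x-P_x)v_t\big].\tag{4.6}$$

*Step 2: cancellation of the Jacobian.* Fix $x$, and let $\varphi(u)=\alpha\Phi(v^{[u]})$. This function is nondecreasing, Lipschitz and $\mathcal F_{-x}$-measurable. As a function of $r(x)$, we have $F=\varphi\circ\Lambda^{-1}$. Since $U$ has a conditional density, almost surely
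$$\mu_t(x)=\frac{\varphi'(U)}{P^{(t)}_xg_U}.$$
The denominator is exactly the second factor in (4.3). Let $\mathbb E_x$ integrate $Y$ under $P_x^{\otimes n}$. For every bounded function $\Psi$, Lemma 1 gives
$$\mathbb E\big[\mu_t(x)\Psi(v_t,Y)\,\big|\,\mathcal F_{-x}\big]=\int\varphi'(u)\,\mathbb E_x\big[\Psi(v^{[u]},Y)\,\phi_u(Z_u)\big]\,du.\tag{4.7}$$

Let $\chi$ be the indicator that $v_t$ is regular. For regular $v^{[u]}$, Lemma 2 applies inside the integral with $\ell=1/\sigma$. Part (i), followed by (4.7) in the reverse direction, gives
$$\big|\mathbb E[\mu_t(x)\chi\,(\widehat P_x-P_x)v_t]\big|\le\frac3{n\sigma}\,\mathbb E\big[\mu_t(x)\chi\operatorname{Var}_{P_x}(v_t)\big].$$
In the same way, part (iii) gives
$$\mathbb E[\mu_t(x)\chi\operatorname{Var}_{P_x}(v_t)]\le3\,\mathbb E[\mu_t(x)\chi\operatorname{Var}_{\widehat P_x}(v_t)].$$
Variance is concave in the distribution, so $\operatorname{Var}_{P_x^{(t)}}\ge(1-t)\operatorname{Var}_{P_x}+t\operatorname{Var}_{\widehat P_x}$. Therefore
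$$\big|\mathbb E[\mu_t(x)\chi\,(\widehat P_x-P_x)v_t]\big|\le\frac9{n\sigma}\,\mathbb E\big[\mu_t(x)\operatorname{Var}_{P^{(t)}_x}(v_t)\big].\tag{4.8}$$

*Step 3: summation over pairs.* For $x=(s,a)$, equations (2.1) and (2.2) give
$$P_x^{(t)}v_t-v_t(s)\le P_x^{(t)}v_t-q_t(x)=\alpha P^{(t)}_xv_t-r(x)\le\rho.$$
Lemma 3 and $\alpha h_t\le\rho$ now yield $\sum_x\mu_t(x)\operatorname{Var}_{P_x^{(t)}}(v_t)\le3h_t\rho$. When $\chi=0$, we use $|(\widehat P_x-P_x)v_t|\le h_t$. Combining (4.2), (4.6) and (4.8),
$$\alpha|m'(t)|\le\frac{27}{n\sigma}\mathbb E[h_t\rho]+\mathbb E[h_t(1-\chi)]\le28\,\eta\bar H,\tag{4.9}$$
where $\bar H=1+\sup_t\mathbb Eh_t$ is finite.

Integrate (4.9) for $\Phi=\max$ and $\Phi=\min$, and subtract. This gives $\bar H\le H_\beta+56\eta\bar H/\alpha$. Since $\eta/\alpha\le1/160$, we obtain $\bar H\le2H_\beta$. Substituting into (4.9) and integrating proves the proposition. ∎

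### 4.4 True Value of the Plug-in Policy

**Proposition 4.2.** Let $B=\big\|\mathbb E[\hat v-v^{\hat\pi}_\beta\mid\hat q]\big\|_\infty$. Then $\alpha\,\mathbb EB\le24\,\eta H_\beta$.

*Proof.* Put $\hat h=\operatorname{sp}(\hat v)$, $V(x)=\operatorname{Var}_{P_x}(\hat v)$ and $Z=(\widehat P-P)\hat v$. The empirical Bellman equation reads
$$\hat q=r+\beta Z+\beta P\hat v.\tag{4.10}$$
It follows that $\hat v-v^{\hat\pi}_\beta=\beta(I-\beta P_{\hat\pi})^{-1}Z_{\hat\pi}$. Let $\bar Z=\mathbb E[Z\mid\hat q]$ and $\bar\rho=\mathbb E[\rho\mid\hat q]$. Since $\hat\pi$ is a function of $\hat q$,
$$\alpha B\le\max_s\mu_s|\bar Z|,$$
where $\mu_s$ is the occupancy measure of $(P,\beta)$ for the policy $\hat\pi$ started at $s$.

Apply Lemma 1 with $t=1$. Given $\mathcal F_{-x}$ and $U=u$, the samples at $x$ have density proportional to $\phi_u(Z_u)\,\widehat P_xg_u$. This conditioning determines $\hat q$. By Lemma 2(ii) and the tower property, whenever $\hat v$ is regular,
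$$|\bar Z(x)|\le\frac{3V(x)}{n\sigma}+\frac{\hat h}n.\tag{4.11}$$

For $x=(s,a)$, equation (4.10) gives $P_x\hat v-\hat v(s)\le\rho-\beta Z(x)$. The left side is a function of $\hat q$, so taking conditional expectations bounds it by $\bar\rho+|\bar Z(x)|$. Similarly, $\alpha\hat h\le\bar\rho$. Lemma 3 then yields
$$\mu_sV\le3\hat h\bar\rho+2\hat h\,\mu_s|\bar Z|.$$

Average (4.11) under $\mu_s$ and insert this bound. For regular $\hat v$ we have $6\hat h/(n\sigma)\le6/160$, so rearranging gives
$$\mu_s|\bar Z|\le\frac{10\,\hat h\bar\rho}{n\sigma}+\frac{2\hat h}n.$$
If $\hat v$ is not regular, we use $|\bar Z|\le\hat h$. Since $\mathbb E[\hat h\bar\rho]=\mathbb E[\hat h\rho]$, the bounds (4.2) imply $\alpha\,\mathbb EB\le12\eta(1+\mathbb E\hat h)$. Proposition 4.1 completes the proof. ∎

### 4.5 Concluding the Policy Bound

If $\beta=\gamma$, then (4.1) and the two propositions give
$$(1-\gamma)\,\mathbb E[\nu(v^*-v^{\hat\pi})]\le80\,\eta H_\beta.$$

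Suppose now that $\beta<\gamma$, so that $\alpha=160\eta$. For each policy $\pi$, the matrix
$$M_\pi=\frac{1-\gamma}\alpha\big[I+(\gamma-\beta)P_\pi(I-\gamma P_\pi)^{-1}\big]$$
is stochastic and satisfies $(1-\gamma)v^\pi=\alpha M_\pi v^\pi_\beta$. Since $M_{\hat\pi}$ is a function of $\hat q$,
$$(1-\gamma)\nu v^*\le\alpha\max v^*_\beta,\qquad(1-\gamma)\,\mathbb E[\nu v^{\hat\pi}\mid\hat q]\ge\alpha(\min\hat v-B).$$
Proposition 4.1 with $\Phi=\min$ and Proposition 4.2 now give
$$(1-\gamma)\,\mathbb E[\nu(v^*-v^{\hat\pi})]\le\alpha\,\mathbb E\operatorname{sp}(v^*_\beta)+80\,\eta H_\beta\le240\,\eta H_\beta.$$
Together with (2.5), this proves Theorem 1. ∎

## 5 Sup-Norm Sample Complexity of Policy Learning

The policy criterion in [20] is $\|v^*-v^{\hat\pi}\|_\infty$, which selects the worst initial state after the rewards and samples are drawn. Summing Theorem 1 over initial states bounds this loss at the price of a factor $|S|$. Under the mixing assumption of [20], that factor can be replaced by an additive horizon-free term.

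**Assumption 1.** Every $P_\pi$, $\pi\in\Pi$, has a unique stationary distribution, and every row of $P_\pi^{t_{\rm mix}}$ is within total variation distance $1/4$ of it.

**Theorem 2 (Smoothed sup-norm loss).** Suppose that Assumption 1 holds with $t_{\rm mix}\le(1-\gamma)^{-1}$, and that $r$ is $(\sigma,R,n)$-smooth. There is a universal constant $C$ such that Algorithm 1 satisfies
$$\mathbb E\|v^*-v^{\hat\pi}\|_\infty\le C\left[\frac{R^2t_{\rm mix}}{\sigma(1-\gamma)n}+R\sqrt{\frac{t_{\rm mix}^3\log(2dn)}n}\right].$$

The proof is in Appendix B. For Laplace noise, the resulting total sample complexity is
$$\widetilde O\left(|S||A|\left[\frac{t_{\rm mix}^3}{\epsilon^2}+\frac{t_{\rm mix}}{\sigma(1-\gamma)\epsilon}\right]\right).$$
The first term is the cost of estimating $q^*$ up to a constant [20]. The horizon enters only linearly, in the term of lower order in $1/\epsilon$. The algorithm does not need to know $t_{\rm mix}$.

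## 6 Smoothed Minimax Lower Bounds

Let $S=\{0,1,\dots,m\}$ and $A=\{a_1,a_2\}$, and let $\nu$ be uniform on $\{1,\dots,m\}$. Let $r=r_0+\sigma\xi$ be the Laplace perturbation of $r_0(s,a)=\mathbf 1\{s=0\}$. A learner is any possibly randomized function of $r$ and the $n$ samples per pair. The kernel is chosen before $r$ is drawn.

**Theorem 3 (Lower bounds under uniform mixing).** There is a universal constant $c>0$ with the following property. Let $\gamma\in[0.9,1)$, let $10\le t_{\rm mix}\le(1-\gamma)^{-1}$ be an integer, and let $n\ge t_{\rm mix}$. Put $\theta=\sqrt{t_{\rm mix}/(40n)}$.

(i) For every $m\ge1$ and every learner $\tilde\pi$ with values in $\Pi$, there is a kernel satisfying Assumption 1 under which, with probability at least $c\min\{1,m\theta/\sigma\}$,
$$\nu(v^*-v^{\tilde\pi})\ge\frac\theta{15m(1-\gamma)}\qquad\text{and}\qquad\|v^*-v^{\tilde\pi}\|_\infty\ge\frac{\theta\,t_{\rm mix}}{30}.$$

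(ii) Let $m=1$. For every estimator $\tilde q$, each of the events
$$\|\tilde q-q^*\|_\infty\ge\frac\theta{12(1-\gamma)},\qquad\operatorname{sp}(\tilde q-q^*)\ge\frac{\theta\,t_{\rm mix}}{20}$$
has probability at least $1/64$ under some kernel satisfying Assumption 1.

With $m=1$, we have $H=O(t_{\rm mix})$, and part (i) gives an expected loss of order at least
$$\frac1{1-\gamma}\min\left\{\sqrt{\frac{t_{\rm mix}}n},\ \frac{t_{\rm mix}}{\sigma n}\right\}.\tag{6.1}$$
This matches Theorem 1 up to a constant when $R=O(1)$ and $\sigma\ge\sqrt{t_{\rm mix}/n}$. For smaller $\sigma$, the worst-case rate persists.

With $m=\lceil\sigma/\theta\rceil$, a loss of order (6.1) occurs with constant probability, together with a sup-norm loss of order $\sqrt{t_{\rm mix}^3/n}$. Both terms of Theorem 2 are therefore needed in a bound that allows large state spaces.

The kernels and events in the proof do not depend on $\gamma$. Letting $\gamma\uparrow1$ gives the average-reward lower bound in Table 1.

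The family below is a version of the two-state family of [20] with many decision states.

**Definition 3 (Hard MDP family).** Put $p=2/t_{\rm mix}$. Given numbers $y(i,a)\in[p/2,3p/2]$ for $1\le i\le m$ and $a\in A$, let
$$P_{0,a}=p\nu+(1-p)\delta_0,\qquad P_{i,a}=p\nu+y(i,a)\delta_0+(1-p-y(i,a))\delta_i.$$

*Proof of Theorem 3.* We have $p\le1/5$, $1-\gamma\le p/2$ and $\theta\le1/2$. The proof has four steps.

**Step 1: mixing, values and visits.** Every row dominates $p\nu$, and $(1-p)^{t_{\rm mix}}\le e^{-2}<1/4$. So Assumption 1 holds.

Fix $\pi$, and put $k_i=1-\gamma+\gamma(p+y(i,\pi(i)))$. Then $k_i\le3p$. Subtracting the evaluation equations at $0$ and $i$ gives
$$v^\pi(0)-v^\pi(i)=\frac{r_\pi(0)-r_\pi(i)}{k_i}.\tag{6.2}$$
Let $G=(I-\gamma P_\pi)^{-1}$. Counting self-loops bounds $G(i,i)$, and the equation $\nu G=\nu+\gamma\nu GP_\pi$ determines $(\nu G)(i)$:
$$G(i,i)\ge\frac1{k_i}\ge\frac{t_{\rm mix}}6,\qquad(\nu G)(i)=\frac{1-\gamma+\gamma p}{m(1-\gamma)k_i}\ge\frac1{3m(1-\gamma)}.\tag{6.3}$$

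**Step 2: statistical divergence.** The two rows with $y(i,a)=p(1\pm\theta)$ differ by $2p\theta$ at the states $0$ and $i$. Their masses at these states are at least $p/2$ and $1/2$, respectively. Bounding KL divergence by $\chi^2$ divergence, the laws of $n$ samples from these rows satisfy
$$\mathrm{KL}\le4np^2\theta^2(2/p+2)\le10np\theta^2=1/2.\tag{6.4}$$

**Step 3: policy learning.** For $\omega\in\{-1,1\}^m$, take $y(i,a_1)=p(1+\omega_i\theta)$ and $y(i,a_2)=p$. Call a state $i\ge1$ *tight* if both of its rewards are nonpositive and they differ by at most $\theta/10$.

Put $b=\min\{1,\theta/(10\sigma)\}$. State $i$ is tight when $\xi(i,a_1)\in[-1,0]$ and $\xi(i,a_1)-\xi(i,a_2)\in[0,b]$. This event has probability at least $\frac{1-e^{-1}}2\cdot\frac{be^{-2}}2\ge b/50$.

Let $T$ be the event that $r(0,a_1)\ge1$ and some state is tight. By independence, for a universal $c>0$,
$$\mathbb P(T)\ge\tfrac12\big(1-e^{-mb/50}\big)\ge4c\min\{1,m\theta/\sigma\}.$$

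On $T$, let $i$ be the first tight state. Applying (6.2) to an optimal policy gives $v^*(0)-v^*(i)\ge1/(3p)$. Hence
$$\omega_i\big[q^*(i,a_1)-q^*(i,a_2)\big]\ge\gamma p\theta\,\big(v^*(0)-v^*(i)\big)-\frac\theta{10}\ge\frac\theta5.$$
For every policy, $v^*-v^\pi=G(v^*-q^*_\pi)$ and $v^*-q^*_\pi\ge0$. By (6.3), choosing the wrong action at $i$ incurs both losses in part (i).

Now draw $\omega$ uniformly and independently of $r$. Condition on a reward in $T$ and on all signs except $\omega_i$. By (6.4) and Pinsker's inequality, the two laws of the data are within total variation distance $1/2$. So the learner chooses the wrong action at $i$ with conditional probability at least $1/4$. For some fixed $\omega$, the losses thus occur with probability at least $\mathbb P(T)/4$. This proves (i).

**Step 4: estimation.** Let $m=1$, and consider the two kernels with $y(1,a_1)=y(1,a_2)=p(1\pm\theta)$. They have the same optimal actions. With probability $1/8$, we have $r(0,a_1)\ge1$ and both rewards at state $1$ are nonpositive. Condition on such a reward.

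Put $D_\pm=v^*_\pm(0)-v^*_\pm(1)$. By (6.2),
$$D_--D_+\ge\frac{2\gamma p\theta}{9p^2}\ge\frac{\theta\,t_{\rm mix}}{10}.$$
The Bellman equation at state $0$ gives $(1-\gamma)v^*_\pm(0)=\max_ar(0,a)-\gamma pD_\pm$. Consequently,
$$\operatorname{sp}(q^*_+-q^*_-)\ge\frac{\theta\,t_{\rm mix}}{10},\qquad\|q^*_+-q^*_-\|_\infty\ge\frac\theta{6(1-\gamma)}.$$

The kernels differ in two rows, so (6.4) bounds the total variation distance of the data by $1/\sqrt2$. By Le Cam's two-point argument, an estimator errs by at least half the separation with average probability at least $(1-1/\sqrt2)/2>1/8$. Averaging over the rewards and fixing the worse kernel proves (ii). ∎

## 7 Conclusion

For every transition kernel, a small perturbation of the rewards reduces the cost of policy learning from $H(1-\gamma)^{-2}\epsilon^{-2}$ to $H\sigma^{-1}(1-\gamma)^{-1}\epsilon^{-1}$. It does not reduce the cost of value estimation. Under uniform mixing, the extra cost of being near-optimal from all states is the horizon-free cost of estimating the Q-function up to a constant.

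Several questions remain open. Our bounds concern the same number of samples at every pair, and adaptive allocation may do better in large MDPs. The algorithm is model-based, and it uses $\sigma$ and $R$ for average reward and for $\epsilon>H$. Finally, we have not determined the sharp sup-norm rate in terms of $H$ alone.

## Appendix A. Laplace and Gaussian Perturbations

**Laplace noise.** Condition (a) of Definition 1 is immediate. Put $\lambda=4\log(6dN)$, so that (2.4) reads $R=1+2\sigma\lambda$. We have $\rho\le1+2\sigma\|\xi\|_\infty$ and $\sigma\le1$. A union bound and the memoryless property give
$$\mathbb E[\rho^2\mathbf 1\{\rho>R\}]\le de^{-\lambda}\big((3+2\lambda)^2+4\big)\le32\,de^{-\lambda/2}\le N^{-2}.$$

**Gaussian noise.** Let $r=r_0+\varsigma\xi$, where $r_0\in[0,1]^X$, $\varsigma\in(0,1]$ and $\xi$ is standard Gaussian. Put $\lambda=\sqrt{8\log(7dN)}$. We claim that Theorems 1 and 2 hold with $\sigma=\varsigma/\lambda$, $R=1+2\varsigma\lambda$, and their constants multiplied by four.

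Let $\psi(z)=z^2/2$ for $|z|\le\lambda$, and $\psi(z)=\lambda|z|-\lambda^2/2$ otherwise. Consider independent noise with density $e^{-\psi}/(c_\lambda\sqrt{2\pi})$. The normalizing constant satisfies $1\le c_\lambda\le1+e^{-\lambda^2/2}$. Since $\psi$ is $\lambda$-Lipschitz, condition (a) holds for this modified noise. Its tails are exponential with rate $\lambda\ge1$, so
$$\mathbb E\big[(1+2\|\xi\|_\infty)^2\mathbf 1\{\|\xi\|_\infty>\lambda\}\big]\le de^{-\lambda^2/2}\big((3+2\lambda)^2+4\big)\le43\,de^{-\lambda^2/4}\le N^{-2}.$$
Thus condition (b) holds too.

The joint Gaussian density is at most $c_\lambda^d\le2$ times the modified density. Losses are nonnegative, so their Gaussian expectations are at most twice the modified ones.

On $\{\|\xi\|_\infty\le\lambda\}$, the modified density is at most the Gaussian density. The complement contributes at most $1/(\alpha N^2)\le1$ to $H_\beta$. So the modified $H_\beta$ is at most twice the Gaussian one, which proves the claim.

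## Appendix B. Proof of Theorem 2

Write $\tau=t_{\rm mix}$ and $L=\log(2dn)$. We keep the notation $\rho,\eta,\hat h,V,Z$ of Section 4.

### B.1 Span Perturbation Bound

For $y\in\mathbb R^X$, define the norm
$$\Gamma(y)=\max_{\pi\in\Pi}\Big\|\sum_{k=0}^{\tau-1}P_\pi^k|y|_\pi\Big\|_\infty\le\tau\|y\|_\infty.$$
The next lemma is the block decomposition and reward interpolation argument of Wang, Blanchet and Glynn [20, Appendix C], in the form that we need.

**Lemma 4.** Under Assumption 1, for all $r',y\in\mathbb R^X$ and every discount $\gamma'\in[0,1)$,
$$\operatorname{sp}\big(v^*(P,r'+y,\gamma')-v^*(P,r',\gamma')\big)\le4\Gamma(y).$$
The same bound holds for each $v^\pi$.

*Proof.* Any two rows of $P_\pi^\tau$ are within total variation distance $1/2$, so $P_\pi^\tau$ contracts spans by a factor $1/2$. Grouping the Neumann series into blocks of length $\tau$ gives
$$\operatorname{sp}\big((I-\gamma'P_\pi)^{-1}y_\pi\big)\le\sum_{j\ge0}2^{-j}\cdot2\Gamma(y)=4\Gamma(y).$$
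This proves the claim for $v^\pi$.

The set of $t\in[0,1]$ for which a given policy is optimal under $r'+ty$ is a closed interval or empty. Hence $[0,1]$ splits into finitely many intervals, each with a policy that is optimal throughout. Summing the fixed-policy bound over these intervals proves the claim for $v^*$. ∎

Take $r'$ constant at the midpoint of the range of $r$, and $y=r-r'$. Lemma 4 shows that every value function for $(P,r)$, at every discount, has span at most $2\tau\rho$. In particular, $H\le5\tau R$.

### B.2 The Sup-Norm Loss

Let $D=\operatorname{sp}(v^*-v^{\hat\pi})$ and $e_n=R\sqrt{\tau^3L/n}$. For any fixed $\nu$,
$$\|v^*-v^{\hat\pi}\|_\infty\le\nu(v^*-v^{\hat\pi})+D.$$
Theorem 1 bounds the first term. Since $\tau\le(1-\gamma)^{-1}$, it remains to prove
$$\mathbb ED\le C(e_n+\tau^2R\eta).\tag{B.1}$$
We always have $D\le4\tau\rho$, which gives (B.1) when $n<10^4\tau L$. Assume from now on that $n\ge10^4\tau L$, so that $e_n\le\tau R/100$.

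**Concentration of the sampling error.** Define the $\hat q$-measurable quantity
$$\zeta=\max\Big\{\frac1{n\sigma},\ \min\Big\{\zeta_0,\frac1{160\hat h}\Big\}\Big\},\qquad\text{where }\zeta_0=\frac1R\sqrt{\frac L{n\tau}}.$$
If $\hat v$ is regular, then $\zeta\hat h\le1/160$.

Fix $x$, and condition on $\mathcal F_{-x}$ and on $\hat q(x)=u$, with $\hat v$ regular. Let $K(\lambda)$ be the conditional log moment generating function of $Z(x)$. For $|\lambda|\le n\zeta$, the logarithm of $z\mapsto\phi_u(z)e^{\lambda z}$ is $2n\zeta$-Lipschitz. Lemma 1 and Lemma 2(ii) therefore give
$$|K'(\lambda)|\le6\zeta V(x)+\hat h/n.$$
Apply Chernoff's bound at $\lambda=\pm n\zeta$, and use $\hat h\le L/\zeta$. With conditional probability at least $1-2e^{-L}$,
$$|Z(x)|\le6\zeta V(x)+\frac{2L}{n\zeta}.\tag{B.2}$$

Let $\mathcal E$ be the event that $\rho\le R$ and (B.2) holds for all $x$. The condition $\rho\le R$ makes $\hat v$ regular. A union bound thus gives $\mathbb P(\{\rho\le R\}\setminus\mathcal E)\le1/n$. Consequently,
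$$\mathbb E[D\mathbf 1_{\mathcal E^c}]\le4\tau(R/n+n^{-2})\le8e_n.\tag{B.3}$$

**Control of the empirical span.** Work on $\mathcal E$. By (4.10), inequality (4.5) holds with $Q=P$, $v=\hat v$ and $b=R+|Z|$. Its first two terms telescope over $\tau$ steps, so
$$\Gamma(V)\le\hat h^2+2\hat h\big(\tau R+\Gamma(Z)\big).$$
Combine this with (B.2). Using $12\zeta\hat h\le3/40$ and $1/\zeta\le1/\zeta_0+160\hat h$, we get
$$\Gamma(Z)\le7\zeta\hat h(\hat h+2\tau R)+3e_n+480\,\tau L\hat h/n.\tag{B.4}$$

Since $\hat v=v^*(P,r+\beta Z,\beta)$, Lemma 4 gives $\hat h\le2\tau R+4\Gamma(Z)$. Substituting (B.4),
$$\hat h\le2\tau R+0.175(\hat h+2\tau R)+0.12\,\tau R+0.192\,\hat h.$$
Hence $\hat h\le4\tau R$. Insert this bound and $\zeta\le\zeta_0+1/(n\sigma)$ into (B.4). Since $\tau^2R^2\zeta_0=e_n$,
$$\Gamma(Z)\le191\,e_n+168\,\tau^2R\eta.\tag{B.5}$$

**Return to the true discount.** By (4.10), $\hat q=q^*(P,r+y,\gamma)$ with $y=\beta Z-(\gamma-\beta)P\hat v$. Thus $\hat v$ is both the optimal value and the value of $\hat\pi$ in $(P,r+y,\gamma)$. Adding a constant to $y$ changes no span. Applying both parts of Lemma 4 gives
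$$D\le\operatorname{sp}(v^*-\hat v)+\operatorname{sp}(\hat v-v^{\hat\pi})\le8\big(\Gamma(Z)+\tau(\gamma-\beta)\hat h\big).$$
Finally, $\gamma-\beta\le160\eta$ and $\hat h\le4\tau R$. So (B.5) gives $D\le C(e_n+\tau^2R\eta)$ on $\mathcal E$. Together with (B.3), this proves (B.1) and Theorem 2. ∎
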